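\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem*{modelS}{Model S3}
\newtheorem*{samplerS}{Sampler GS($\lambda_1,\lambda_2$)}
\newtheorem*{samplerT}{Sampler GS($\bbeta_T$)}
\newtheorem*{thmRS}{Theorem RS}

\title{Gibbs samplers, nested projections and a short proof of the multigrid decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanella and Roberts proved that, under a symmetry assumption, the Gibbs sampler for a Gaussian hierarchical model with $k$ levels splits into $k$ independent Markov chains. We give a short proof of their theorem in its full generality, including arbitrary depth and unbalanced trees. The symmetry assumption says that the quadratic form of the target is a linear combination of inner products between levels, and the decomposition then follows from Pythagoras' theorem. The proof needs no auxiliary lemma and computes no conditional mean or covariance. The same identity gives the convergence rates of the $k$ chains.
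\end{abstract}

\section{Introduction}\label{sec:intro}

The Gibbs sampler is a standard tool for fitting Bayesian hierarchical models, and its efficiency depends strongly on how the model is parametrized \citep{GSC95,PRS07}. For Gaussian targets its rate of convergence is the spectral radius of an explicit matrix \citep{RS97}, but that matrix has one row for each parameter. The multigrid decomposition of \citet{ZR21}, henceforth ZR, overcomes this difficulty for nested models. Their Theorem~9 splits the sampler for a $k$-level model into $k$ independent chains, one for each degree of coarseness, whose rates can be found from matrices of order at most $k$.\footnote{Numbering and comparisons refer to the arXiv version of ZR entitled \emph{Multilevel linear models, Gibbs samplers and multigrid decompositions}, with its supplement.}

The proof in ZR works with the full conditionals. One lemma computes the conditional means of certain residuals. A second computes their conditional covariances, according to how the nodes involved are related in the hierarchy. For the rates, coordinates are then deleted to remove a singularity, and a Kronecker product is identified. \citet{PRZ20} obtain a related decomposition for crossed effects. Both papers stress that independence under the posterior does not by itself make the corresponding chains independent.

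The work closest to ours is \citet[Sec.~3.2]{YL21}. For samplers with two blocks, they make an orthogonal change of variables within each block, factorize the posterior, and deduce that the sampler factorizes. For three levels they appeal to the theorem of ZR. We know of no earlier proof of the general theorem other than the original one.

We show that factorizing the posterior is enough at every depth and on every tree. Regard the parameters of each level as a function of a random path from the root to a leaf. The levels then live in nested subspaces of one Euclidean space, and the symmetry assumption of ZR says exactly that the quadratic form of the target is a linear combination of their inner products. Splitting the levels into orthogonal components produces a triangular array. Its rows are independent by Pythagoras' theorem, and the sampler redraws its columns, so each row runs its own Gibbs sampler.

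The contribution is this reading of the symmetry assumption, which makes both lemmas unnecessary. The theorems are due to ZR, and the tools are classical. The orthogonal components are martingale differences, or the strata of a nested analysis of variance \citep{Nel65}. The bases used for the rates are of the same kind as Haar bases on trees \citep{GNC10}, which \citet{SL24} apply to tree-structured covariance matrices.

As in ZR, rates are measured in $L^2$. For a chain with kernel $G$ and stationary law $\pi$, the rate $\rho$ is the infimum of the $r>0$ such that $r^{-s}\|G^sf-\E_\pi f\|_{L^2(\pi)}\to0$ for every $f\in L^2(\pi)$.

\subsection{Outline}
Section~\ref{sec:three} presents the three-level case. Section~\ref{sec:k} states the general decomposition, Theorem~\ref{thm:main}, and the resulting rates. Proofs are in the supplement. The proof of Theorem~\ref{thm:main} occupies Section~\ref{sec:proofmain} and relies on no other result.

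\section{Multigrid decomposition for three levels}\label{sec:three}

\begin{modelS}
For $i\le I$, $j\le J$ and $h\le K$, let
\[
y_{ijh}\sim N(\eta_{ij},\sigma_e^2),\qquad
\eta_{ij}\sim N(\gamma_i,\sigma_b^2),\qquad
\gamma_i\sim N(\mu,\sigma_a^2),
\]
with independent errors, known variances and a flat prior on $\mu$.
\end{modelS}

Each of the two lower levels may be centred or not. For $\lambda_1,\lambda_2\in\{0,1\}$ put
\[
\beta^{(0)}=\mu,\qquad
\beta^{(1)}_i=\gamma_i-\lambda_1\mu,\qquad
\beta^{(2)}_{ij}=\eta_{ij}-\lambda_2\gamma_i .
\]

\begin{samplerS}
In each iteration, redraw $\beta^{(0)}$, $\bbeta^{(1)}$ and $\bbeta^{(2)}$ in this order, each from its posterior law given the other two.
\end{samplerS}

With a dot denoting an average over an index, form the array
\begin{equation}\label{eq:array}
\begin{pmatrix}\delta^{(0)}\bbeta\\[2pt] \delta^{(1)}\bbeta\\[2pt] \delta^{(2)}\bbeta\end{pmatrix}
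=
\begin{pmatrix}
\beta^{(0)} & \beta^{(1)}_{\cdot} & \beta^{(2)}_{\cdot\cdot}\\[2pt]
 & (\beta^{(1)}_i-\beta^{(1)}_{\cdot})_i & (\beta^{(2)}_{i\cdot}-\beta^{(2)}_{\cdot\cdot})_i\\[2pt]
 & & (\beta^{(2)}_{ij}-\beta^{(2)}_{i\cdot})_{ij}
\end{pmatrix}.
\end{equation}
Each column carries the same information as one level. To express the rates, let $\tau_a=I/\sigma_a^2$, $\tau_b=IJ/\sigma_b^2$ and $\tau_e=IJK/\sigma_e^2$. Let $(\tau,\tau')$ be $(\tau_b,\tau_e)$ if $\lambda_2=0$ and $(\tau_e,\tau_b)$ if $\lambda_2=1$, and set
\[
u=\frac{\tau}{\tau+\tau_a},\qquad v=\frac{\tau}{\tau+\tau'} .
\]

\begin{theorem}[Three levels; ZR, Theorems 1--3]\label{thm:three}
Under GS$(\lambda_1,\lambda_2)$, started at any fixed point, the rows of \eqref{eq:array} are independent Markov chains. Their rates satisfy $\rho(\delta^{(0)}\bbeta)\ge\rho(\delta^{(1)}\bbeta)\ge\rho(\delta^{(2)}\bbeta)=0$, and
\[
\rho(\bbeta)=\rho(\delta^{(0)}\bbeta)=
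\begin{cases}
1-u(1-v)&\text{if }\lambda_1=0,\\
\max\{u,v\}&\text{if }\lambda_1=1.
\end{cases}
\]
\end{theorem}

\section{Hierarchical models of arbitrary depth}\label{sec:k}

\subsection{Setting and symmetry assumption}
Let $T$ be a finite rooted tree with levels $T_0,\dots,T_{k-1}$, where $T_0$ consists of the root and all leaves lie in $T_{k-1}$. Write $\ell(t)$ for the level of a node and $pa(t)$ for its parent. The target $\pi=N(m,Q^{-1})$ is a non-degenerate Gaussian law for $\bbeta=(\beta_t)_{t\in T}$, and $\bbeta^{(d)}=(\beta_t)_{t\in T_d}$.

Let $(X_0,\dots,X_{k-1})$ be a random path from the root to a leaf. Write $P(t)$ for the probability that it visits $t$, $P(t\cap r)$ for the probability that it visits both $t$ and $r$, and $P(t|r)=P(t\cap r)/P(r)$. Our only assumption is that, for some symmetric matrix $M=(M_{d\ell})_{d,\ell=0}^{k-1}$,
\begin{equation}\tag{M}\label{eq:M}
Q_{tr}=M_{\ell(t)\ell(r)}\,P(t\cap r)\qquad\text{for all }t,r\in T .
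\end{equation}
Since $Q_{tt}>0$, this forces $P(t)>0$ for all $t$.

ZR use a particular random path, defined through partial correlations. Their symmetry assumption $(\widetilde{\mathrm S})$ is that $Q_{tt}=P(t)$ and $Q_{tr}=-c_{\ell(t)\ell(r)}P(t\cap r)$ for $t\ne r$, with $(c_{d\ell})$ symmetric. Distinct nodes of one level have $P(t\cap r)=0$, so this is \eqref{eq:M} with $M_{dd}=1$ and $M_{d\ell}=-c_{d\ell}$ for $d\ne\ell$. Their other hypothesis, (H), says that $Q_{tr}=0$ unless $t$ and $r$ lie on a common path, and it follows from \eqref{eq:M}. Thus \eqref{eq:M} covers every case of their theorem.

\begin{samplerT}
In each iteration, for $d=0,\dots,k-1$ in turn, redraw $\bbeta^{(d)}$ from its law under $\pi$ given the current values of the other levels.
\end{samplerT}

Under \eqref{eq:M} the block of $Q$ belonging to one level is diagonal. Redrawing a level is therefore the same as redrawing its nodes one at a time, as ZR do.

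\subsection{Multigrid decomposition}
For $p\le d$ and $r\in T_p$, the averages and residuals of ZR are
\[
\phi^{(p)}_r\bbeta^{(d)}=\sum_{t\in T_d}P(t|r)\,\beta_t,\qquad
\delta^{(p)}_r\bbeta^{(d)}=\phi^{(p)}_r\bbeta^{(d)}-\phi^{(p-1)}_{pa(r)}\bbeta^{(d)},
\]
where the last term is omitted when $p=0$. Put $\delta^{(p)}\bbeta^{(d)}=(\delta^{(p)}_r\bbeta^{(d)})_{r\in T_p}$ and $\delta^{(p)}\bbeta=(\delta^{(p)}\bbeta^{(d)})_{d=p}^{k-1}$.

\begin{theorem}[Multigrid decomposition; ZR, Theorem 9]\label{thm:main}
Assume \eqref{eq:M}. In the coordinates $(\delta^{(0)}\bbeta,\dots,\delta^{(k-1)}\bbeta)$, the kernel of GS$(\bbeta_T)$ is a product $G_0\otimes\dots\otimes G_{k-1}$. Here $G_p$ is the blocked Gibbs sampler which, for $d=p,\dots,k-1$ in turn, redraws $\delta^{(p)}\bbeta^{(d)}$ from its law under $\pi$ given the other blocks of $\delta^{(p)}\bbeta$.

In particular each $(\delta^{(p)}\bbeta(s))_s$ is a Markov chain. The $k$ chains are independent whenever their initial values are, as happens when the sampler starts at a fixed point or from $\pi$.
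\end{theorem}

\begin{rmk}
\citet{PRZ20} observe that, for a standard bivariate normal $(x,y)$ with correlation $c\neq0$, the variables $x$ and $y-cx$ are independent but their Gibbs trajectories are not. That change of variables mixes two blocks of the sampler. The residuals above are formed within each block, and this is why posterior independence passes to the chains.
\end{rmk}

\subsection{Rates of convergence and their ordering}
Let $n_0=1$ and $n_p=|T_p|-|T_{p-1}|$ for $p\ge1$. Write
\[
M^{(p)}=(M_{d\ell})_{d,\ell=p}^{k-1}=D_p+L_p+L_p^\top,\qquad
B_p=-(D_p+L_p)^{-1}L_p^\top,
\]
with $D_p$ diagonal and $L_p$ strictly lower triangular. Let $\rho_p$ be the spectral radius of $B_p$.

\begin{theorem}[Rates; cf.\ ZR, Theorems 10 and 11]\label{thm:rates}
Assume \eqref{eq:M}.
\begin{enumerate}
\item[(i)] After an affine change of coordinates, $G_p$ consists of $n_p$ independent copies of the single-site Gibbs sampler for $N(0,(M^{(p)})^{-1})$.
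\item[(ii)] If $n_p>0$, the rate of $G_p$ is $\rho_p$. The rate of GS$(\bbeta_T)$ is $\max\{\rho_p:n_p>0\}$.
\item[(iii)] If $M$ is tridiagonal, then $\rho_0\ge\dots\ge\rho_{k-1}=0$, so GS$(\bbeta_T)$ has rate $\rho_0$.
\end{enumerate}
\end{theorem}

Under $(\widetilde{\mathrm S})$, $B_p$ is the matrix in Theorem~10 of ZR. Part (iii) covers centred parametrizations, in which $Q$ links only parents and children. If $n_p=0$, the tree does not branch between levels $p-1$ and $p$, and $\delta^{(p)}\bbeta$ is identically zero.

\section{Conclusions}
The multigrid decomposition rests on two facts: the levels occupy nested subspaces, and the quadratic form of the target depends on them only through their inner products. Our proof treats each update separately, so Theorem~\ref{thm:main} also holds, with the obvious change to $G_p$, for any other fixed order of visiting the levels. The argument does not address models that violate \eqref{eq:M}, where different rows of the array may interact.

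\begin{thebibliography}{99}

\bibitem[Gavish et~al.(2010)]{GNC10}
M.~Gavish, B.~Nadler and R.~R. Coifman.
Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning.
\emph{Proceedings of the 27th International Conference on Machine Learning}, 2010.

\bibitem[Gelfand et~al.(1995)]{GSC95}
A.~E. Gelfand, S.~K. Sahu and B.~P. Carlin.
Efficient parametrisations for normal linear mixed models.
\emph{Biometrika}, 82:479--488, 1995.

\bibitem[Nelder(1965)]{Nel65}
J.~A. Nelder.
The analysis of randomized experiments with orthogonal block structure. I.
\emph{Proceedings of the Royal Society A}, 283:147--162, 1965.

\bibitem[Papaspiliopoulos et~al.(2007)]{PRS07}
O.~Papaspiliopoulos, G.~O. Roberts and M.~Sk\"old.
A general framework for the parametrization of hierarchical models.
\emph{Statistical Science}, 22:59--73, 2007.

\bibitem[Papaspiliopoulos et~al.(2020)]{PRZ20}
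O.~Papaspiliopoulos, G.~O. Roberts and G.~Zanella.
Scalable inference for crossed random effects models.
\emph{Biometrika}, 107:25--40, 2020. arXiv:1803.09460.

\bibitem[Roberts and Sahu(1997)]{RS97}
G.~O. Roberts and S.~K. Sahu.
Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler.
\emph{Journal of the Royal Statistical Society B}, 59:291--317, 1997.

\bibitem[Svihla and Lladser(2024)]{SL24}
S.~P. Svihla and M.~E. Lladser.
Sparsification of phylogenetic covariance matrices of $k$-regular trees.
arXiv:2405.17847, 2024.

\bibitem[Yang and Liu(2021)]{YL21}
X.~Yang and J.~S. Liu.
On Gibbs sampling for structured Bayesian models: discussion of paper by Zanella and Roberts.
arXiv:2112.08641, 2021.

\bibitem[Young(1954)]{You54}
D.~Young.
Iterative methods for solving partial difference equations of elliptic type.
\emph{Transactions of the American Mathematical Society}, 76:92--111, 1954.

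\bibitem[Zanella and Roberts(2021)]{ZR21}
G.~Zanella and G.~Roberts.
Multilevel linear models, Gibbs samplers and multigrid decompositions (with discussion).
\emph{Bayesian Analysis}, 16(4):1309--1391, 2021. arXiv:1703.06098.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary material}
\end{center}

\noindent We prove the general results first and then specialize to three levels.

\section{Proof of the multigrid decomposition}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The array.}
For $x\in\R^T$, identify the level $x^{(d)}$ with the random variable $x_{X_d}$. As all $P(t)$ are positive, this identifies $\R^{T_d}$ with the space $V_d$ of functions of $X_d$. Use the inner product $\langle f,g\rangle=\E[fg]$, the expectation being over the path only. A node determines its parent, so $V_0\subseteq\dots\subseteq V_{k-1}$. By definition $\phi^{(p)}$ is conditional expectation given $X_p$, that is, orthogonal projection onto $V_p$. Hence $\delta^{(p)}$ is orthogonal projection onto $W_p=V_p\cap V_{p-1}^\perp$, where $V_{-1}=\{0\}$, and
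\[
V_d=W_0\oplus\dots\oplus W_d\qquad\text{(orthogonal sum)}.
\]
The entries $w_{pd}=\delta^{(p)}x^{(d)}\in W_p$, for $p\le d$, thus form a triangular array of unconstrained linear coordinates on $\R^T$. Row $p$ is $w_p=\delta^{(p)}x$, and column $d$ is in bijection with $x^{(d)}$.

\medskip\noindent\emph{The rows are independent.}
We have $\langle x^{(d)},x^{(\ell)}\rangle=\sum_{t\in T_d,\,r\in T_\ell}P(t\cap r)\,x_tx_r$. So \eqref{eq:M}, followed by orthogonality, gives
\begin{equation}\label{eq:key}
x^\top Qx
=\sum_{d,\ell}M_{d\ell}\,\langle x^{(d)},x^{(\ell)}\rangle
=\sum_{p=0}^{k-1}\ \sum_{d,\ell\ge p}M_{d\ell}\,\langle\delta^{(p)}x^{(d)},\delta^{(p)}x^{(\ell)}\rangle .
\end{equation}
Apply this with $x-m$ in place of $x$. The $p$th summand depends on $x$ only through $w_p$. In the coordinates $w$, the density of $\pi$ is therefore a product $\prod_p\pi_p(w_p)$ of the marginal densities of the rows.

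\medskip\noindent\emph{The sampler redraws columns.}
Step $d$ of GS$(\bbeta_T)$ fixes the other columns and draws $(w_{0d},\dots,w_{dd})$ with density proportional to $\prod_{p\le d}\pi_p(w_p)$. Among the variables being drawn, the $p$th factor involves only $w_{pd}$. So, independently for each $p\le d$, the step draws $w_{pd}$ from its law under $\pi_p$ given the rest of row $p$, and it leaves the rows $p>d$ unchanged. Every step is thus a product of kernels, one for each row. Composing the steps $d=0,\dots,k-1$ gives $G_0\otimes\dots\otimes G_{k-1}$.
\end{proof}

\begin{rmk}\label{rmk:closure}
A symmetric matrix is determined by its quadratic form, so the first equality in \eqref{eq:key} is equivalent to \eqref{eq:M}. A substitution $x^{(d)}=\sum_{\ell\le d}A_{d\ell}\,\tilde x^{(\ell)}$, with $A$ lower triangular and invertible, therefore preserves \eqref{eq:M} and replaces $M$ by $A^\top MA$. This takes the place of the closure result for symmetric reparametrizations in ZR (their Lemma~3).
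\end{rmk}

\section{Proof of the rates for arbitrary depth}

To pass from matrices to $L^2$ rates we use, as ZR do, the following classical result \citep[Lemma~1 and Theorem~1]{RS97}.

\begin{thmRS}
Let $(x(s))_s$ be a deterministic-scan Gibbs sampler, possibly blocked, for a non-degenerate Gaussian law with mean $m$. Then $\E[x(s+1)-m\mid x(s)]=B(x(s)-m)$ for a fixed matrix $B$, and the rate of the chain is the spectral radius of $B$.
\end{thmRS}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Taking $x$ constant on each level in \eqref{eq:key} shows that $M$, and hence each $M^{(p)}$, is positive definite.

(i) Choose an orthonormal basis $e_1,\dots,e_{n_p}$ of $W_p$. Put $z_{jd}=\langle e_j,\delta^{(p)}(x-m)^{(d)}\rangle$ and $z_j=(z_{jd})_{d\ge p}$. The $p$th summand of \eqref{eq:key}, evaluated at $x-m$, becomes $\sum_j z_j^\top M^{(p)}z_j$. So $(z_{jd})$ is an array with independent $N(0,(M^{(p)})^{-1})$ rows, and $G_p$ redraws its columns in turn. The last paragraph of the preceding proof applies to this array and gives (i).

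(ii) Under $N(0,(M^{(p)})^{-1})$, coordinate $d$ of a vector $z$ has conditional mean $-M_{dd}^{-1}\sum_{\ell\ne d}M_{d\ell}z_\ell$. The expected state $z'$ after one sweep from $z$ therefore solves $(D_p+L_p)z'=-L_p^\top z$, that is, $z'=B_pz$. By (i), the matrix $B$ of $G_p$ is block diagonal with $n_p$ copies of $B_p$. By Theorem~\ref{thm:main}, that of the whole sampler is the direct sum of these over $p$. Now apply Theorem~RS.

(iii) Here the argument is essentially that of ZR. We include the similarity transformation of \citet{You54} on which it rests. For complex $\zeta\neq0$, the number $\zeta^2$ is an eigenvalue of $B_p$ exactly when $\zeta D_p+\zeta L_p+\zeta^{-1}L_p^\top$ is singular. Since $M$ is tridiagonal, multiplying this matrix by $\operatorname{diag}(\zeta^{-d})$ on the left and $\operatorname{diag}(\zeta^{d})$ on the right gives $\zeta D_p+L_p+L_p^\top$. The latter is singular exactly when $\zeta$ is an eigenvalue of the symmetric matrix
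\[
A_p=-D_p^{-1/2}(L_p+L_p^\top)D_p^{-1/2}.
\]
Hence $\rho_p=\|A_p\|^2$, in the spectral norm. Each $A_{p+1}$ is a principal submatrix of $A_p$, so these norms are non-increasing. Finally $A_{k-1}=0$ and $n_0=1$.
\end{proof}

\section{Proof for three levels}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let the root have $I$ children, each with $J$ children, and take the uniform random path. The residuals are then the entries of \eqref{eq:array}. The quadratic part of minus twice the log-posterior is
\[
\tau_a\|\gamma-\mu\|^2+\tau_b\|\eta-\gamma\|^2+\tau_e\|\eta\|^2,
\]
where $\|\cdot\|^2$ is the average of squares over $(i,j)$. By Remark~\ref{rmk:closure}, \eqref{eq:M} holds in all four parametrizations, and Theorem~\ref{thm:main} gives the decomposition.

To find $M$, replace the three levels by scalars $z_0,z_1,z_2$. When $\lambda_2=0$, also change the sign of $z_2$, which does not affect any $\rho_p$. With $g=z_1+\lambda_1z_0$, this gives
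\[
z^\top Mz=\tau_a(g-z_0)^2+\tau(g+z_2)^2+\tau'z_2^2 .
\]
The map $z'=B_0z$ minimizes this form over $z_0$, $z_1$ and $z_2$ in turn:
\begin{align*}
\lambda_1=0:&\quad z_0'=z_1, && z_1'=(1-u)z_1-uz_2, && z_2'=-vz_1';\\
\lambda_1=1:&\quad z_0'=-z_1-z_2, && z_1'=uz_1, && z_2'=v(1-u)z_1+vz_2 .
\end{align*}
In both cases $z'$ does not depend on $z_0$. The induced map on $(z_1,z_2)$ has rank one and trace $1-u+uv$ in the first case, and is triangular with diagonal $(u,v)$ in the second. So $\rho_0$ equals $1-u(1-v)$ or $\max\{u,v\}$, respectively.

Holding $z_0=0$ gives $B_1$, which in both cases is $z_1'=-uz_2$, $z_2'=uvz_2$. Thus $\rho_1=uv\le\rho_0$. Also $\rho_2=0$, and a row with $n_p=0$ is constant and has rate $0$. Theorem~\ref{thm:rates}(ii) completes the proof.
\end{proof}

\end{document}
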